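# Hard Shape-Constrained Kernel Machines without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape requirements such as non-negativity, monotonicity or non-crossing can be guaranteed for a kernel machine by a second-order cone tightening, as shown by Aubin-Frankowski and Szabó. Their construction covers the domain, so the number of constraints is exponential in the input dimension $d$. We show that this cost can be avoided. For Gaussian, Matérn and other radial kernels on boxes of bounded diameter, we construct a tightening of any prescribed accuracy $\varepsilon$ whose size is polynomial in $d$. The hard guarantee, the representer theorem and the error bounds are all preserved. For the Gaussian kernel the size is $d^{n}\log(d+1)\exp(\tilde O(\varepsilon^{-2}))$, with $n\sim2\log(1/\varepsilon)/\log\log(1/\varepsilon)$. We prove that, for tightenings of this form, the exponent $n$ is asymptotically optimal and the power $\varepsilon^{-2}$ cannot be lowered. For smooth kernels on arbitrary compact sets in fixed dimension, we also double the exponent in the convergence rate of the covering method.

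## 1 Introduction

Prior knowledge in a learning task often concerns the shape of the unknown function. Densities are non-negative, production grows with each input, and conditional quantiles are ordered by their level. In a reproducing kernel Hilbert space (RKHS), such a requirement reads

$$\beta\le Df(x)\qquad\forall x\in K,\tag{1}$$

where $D$ is a differential operator and $K\subset\mathbb R^d$ is compact. A method is *hard* if its output satisfies (1) at every point of $K$.

Aubin-Frankowski and Szabó (2020) obtained a hard method by taking a $\delta$-net $\{x_m\}_{m\le M}$ of $K$ and imposing the second-order cone (SOC) constraint

$$\beta+\eta\|f\|\le\min_{m\le M}Df(x_m).\tag{2}$$

Their main theorem says that (2) implies (1), that a representer theorem holds, and that the solution is within $O(\sqrt\eta)$ of the exactly constrained one. For the Gaussian kernel the buffer $\eta$ is of order $\delta$, so $M$ is of order $\eta^{-d}$.

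Other kernel techniques fall into three groups.

1. *Refined coverings.* Aubin-Frankowski and Szabó (2022) extend (2) to matrix inequalities and adaptive coverings. They identify the curse of dimensionality as a remaining limitation.
2. *Kernel sums of squares.* These either change the model (Marteau-Ferey et al., 2020) or give approximately feasible solutions (Muzellec et al., 2021; Aubin-Frankowski and Rudi, 2023). Under a representation assumption, the latter have errors of high order in the fill distance. A small fill distance, however, again takes exponentially many points.
3. *Piecewise linear models.* These are built on a grid of knots (Grammont et al., 2024).

Dimension-free phenomena are known for dense constraint satisfaction problems. Their optimum can be estimated from a few random variables (Alon et al., 2003; Barak et al., 2011; Bernasconi et al., 2026), and Bei and Wu (2026) proved the optimal sample size $O(\varepsilon^{-2})$ for fixed arity and alphabet. They also have convex relaxations of size $d^{\mathrm{poly}(1/\varepsilon)}$ (Fernandez de la Vega and Kenyon-Mathieu, 2007; Yoshida and Zhou, 2014), as do certain polynomial problems on the sphere (Barak et al., 2014). We borrow from this literature the idea of sampling coordinates. Our task is to turn it into a single finite constraint that is valid and accurate for all functions of an RKHS at once.

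We do so by replacing the minimum in (2) with a *sum of minima*,

$$\beta+\eta\|f\|\le\sum_{l=1}^L\min_{\psi\in\Psi_l}\langle f,\psi\rangle,\tag{3}$$

where each finite set $\Psi_l$ explores only a few coordinates of $K$.

Our **contributions** are the following.

1. For radial and tensor-product kernels on boxes of bounded diameter, we construct tightenings (3) of size polynomial in $d$ at every fixed accuracy. To our knowledge, this is the first such result for hard shape constraints in an RKHS.
2. For the Gaussian kernel, we show that every constraint of type (2) needs exponential size. We also determine the logarithm of the optimal size of (3) up to a factor $O(\log(1/\varepsilon))$, and the optimal exponent of $d$ asymptotically.
3. For any smooth kernel and any compact $K$, we choose the points in (2) so that the buffer is $O(M^{-2/d})$ instead of $O(M^{-1/d})$. This order is optimal for (2).

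Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the supplement.

## 2 Problem formulation

**Notations:** We write $[n]=\{1,\dots,n\}$. For numbers $(p_j)_{j\in[d]}$ and $T\subseteq[d]$, we put $p_T=\prod_{j\in T}p_j$. Let $\mathcal X\subseteq\mathbb R^d$ be open and $s\in\mathbb N$. Let $k$ be a kernel on $\mathcal X$ whose derivatives of order at most $s$ in each argument are continuous, and let $\mathcal F_k$ be its RKHS. For $D=\sum_{|\alpha|\le s}\gamma_\alpha\partial^\alpha$, put $\Phi_D(x)=D_xk(x,\cdot)$. Then $Df(x)=\langle f,\Phi_D(x)\rangle_k$ (Steinwart and Christmann, 2008, Section 4.3). A *box* is a product of compact intervals, and diameters are Euclidean.

Our **goal** is to solve the problem of Aubin-Frankowski and Szabó (2020):

$$\bar v=\min_{\mathbf f\in\mathcal F_k^Q,\ \mathbf b\in\mathcal B}\mathcal L(\mathbf f,\mathbf b)\quad\text{s.t.}\quad\beta_i(\mathbf b)\le D_i\phi_i(\mathbf f)(x)\quad\forall x\in K_i,\ \forall i\in[I].\tag{$\mathcal P$}$$

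Here $\mathcal B\subseteq\mathbb R^P$ is closed and convex, and the sets $K_i\subset\mathcal X$ are compact. The affine maps $\phi_i(\mathbf f)=(\mathbf W\mathbf f-\mathbf f_0)_i$ and $\beta_i(\mathbf b)=(\mathbf b_0-\mathbf U\mathbf b)_i$ are given by matrices $\mathbf W,\mathbf U$ and shifts $\mathbf f_0\in\mathcal F_k^I$, $\mathbf b_0\in\mathbb R^I$. For fixed samples $(x_u,y_u)_{u\in[N]}$, the objective is

$$\mathcal L(\mathbf f,\mathbf b)=\ell\big(\mathbf b,(f_q(x_u))_{q\in[Q],u\in[N]}\big)+\Omega\big((\|f_q\|_k)_{q\in[Q]}\big),$$

with $\Omega$ strictly increasing in each argument. We assume that $(\mathcal P)$ has a solution $(\bar{\mathbf f},\bar{\mathbf b})$.

Our high-dimensional result concerns kernels on $\mathbb R^d$ of the form

$$k(x,y)=\int_{[0,\infty)}\prod_{j\in[d]}k_0\big(a(x_j-y_j)\big)\,\mathrm d\nu(a).\tag{4}$$

Here $k_0\in C^{2s+2}(\mathbb R)$ is a non-constant real positive definite function with $k_0(0)=1$, and $\nu$ is a probability measure with a finite moment of order $2s$. We set

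$$c_i=|k_0^{(2i)}(0)|^{1/2},\qquad c_*=\max_{0\le i\le s}\frac{c_{i+1}}{c_i},\qquad\kappa=\sum_\alpha|\gamma_\alpha|\,\|\partial_x^\alpha k(x,\cdot)\|_k .$$

**Remarks:**

- *Radial kernels.* With $k_0(t)=e^{-t^2/2}$, the mixtures in (4) are exactly the continuous normalized radial kernels that are positive definite in every dimension (Schoenberg, 1938). They include the Gaussian, Matérn and inverse multiquadric kernels. In this case $c_*=\sqrt{2s+1}$.
- *Tensor-product kernels.* These correspond to a Dirac measure $\nu$.
- *The constant $\kappa$.* It does not depend on $x$ and fixes the scale of $D$. It equals $1$ for $D=\mathrm{Id}$, and it is independent of $d$ for $\partial_j$ or $\partial_i\partial_j$. We discard the trivial case $\kappa=0$.

Two **examples** come from the same paper. In *joint quantile regression*, $\mathcal L$ is a sum of pinball losses plus $\lambda_f\sum_q\|f_q\|_k^2+\lambda_{\mathbf b}\|\mathbf b\|_2^2$. The constraints are $f_q+b_q\le f_{q+1}+b_{q+1}$ on the bounding box of the data. In *monotone kernel ridge regression* there is no bias, and the constraints are $\partial_jf\ge0$ on a box.

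## 3 Results

We first define the tightened problem. We then state the main theorem and the lower bounds that match it.

Given finite non-empty sets $\Psi_1,\dots,\Psi_L\subset\mathcal F_k$ and $\eta\ge0$, let

$$\Lambda(\phi)=\sum_{l\in[L]}\min_{\psi\in\Psi_l}\langle\phi,\psi\rangle_k-\eta\|\phi\|_k.\tag{5}$$

Its *size* is $M=\sum_l|\Psi_l|$. We call $\Lambda$ a *tightening of $(D,K)$ with gap $\varepsilon$* if

$$\min_KD\phi-\varepsilon\|\phi\|_k\ \le\ \Lambda(\phi)\ \le\ \min_KD\phi\qquad\forall\phi\in\mathcal F_k.\tag{6}$$

Constraint (2) is the case $L=1$, with gap $\eta$. With one extra variable $\omega_l$ per set, the constraint $\beta\le\Lambda(\phi)$ becomes $M$ linear inequalities $\omega_l\le\langle\phi,\psi\rangle_k$ and one SOC constraint $\beta+\eta\|\phi\|_k\le\sum_l\omega_l$.

Given a tightening $\Lambda_i$ of each $(D_i,K_i)$, we consider

$$v_\Lambda=\inf_{\mathbf f\in\mathcal F_k^Q,\ \mathbf b\in\mathcal B}\mathcal L(\mathbf f,\mathbf b)\quad\text{s.t.}\quad\beta_i(\mathbf b)\le\Lambda_i(\phi_i(\mathbf f))\quad\forall i\in[I].\tag{$\mathcal P_\Lambda$}$$

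Parts (i)–(iii) below carry the theorem of Aubin-Frankowski and Szabó (2020) over to (5). The improvement is in parts (iv) and (v).

**Theorem 1** (Tightened task, representer theorem, bounds, size). *In (i)–(iii), let each $\Lambda_i$ have gap $\varepsilon$.*

*(i) Tightening: every feasible point of $(\mathcal P_\Lambda)$ is feasible for $(\mathcal P)$, so $\bar v\le v_\Lambda$.*

*(ii) Representer theorem: if $(\mathbf f_\Lambda,\mathbf b_\Lambda)$ solves $(\mathcal P_\Lambda)$, then each $f_{\Lambda,q}$ lies in the span of the $f_{0,i}$, the $k(x_u,\cdot)$ and the sets defining the $\Lambda_i$.*

*(iii) Performance guarantee: suppose that $\mathcal L$ is continuous and that $\mathcal L-\frac12\sum_q\mu_q\|f_q\|_k^2-\frac12\mu_{\mathbf b}\|\mathbf b\|_2^2$ is convex on $\mathcal F_k^Q\times\mathcal B$, with $\mu_q,\mu_{\mathbf b}>0$. If $(\mathcal P_\Lambda)$ is feasible, it has a unique solution, and*

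$$\sum_q\mu_q\|f_{\Lambda,q}-\bar f_q\|_k^2+\mu_{\mathbf b}\|\mathbf b_\Lambda-\bar{\mathbf b}\|_2^2\le2(v_\Lambda-\bar v).\tag{7}$$

*It is feasible, with $v_\Lambda-\bar v\le C_0\varepsilon$, in each of the following cases.*

- *$\mathcal B=\mathbb R^P$, $\mathbf U$ has a right inverse $\mathbf U^+$, and $\mathcal L(\bar{\mathbf f},\cdot)$ is $L_b$-Lipschitz within distance $c_f\varepsilon$ of $\bar{\mathbf b}$, where $c_f=\sqrt I\,\|\mathbf U^+\|\max_i\|\phi_i(\bar{\mathbf f})\|_k$. Then $C_0=L_bc_f$.*
- *Some $(\mathbf f^\circ,\mathbf b^\circ)\in\mathcal F_k^Q\times\mathcal B$ satisfies all shape constraints with margin $\gamma>0$, and $\varepsilon B\le\gamma$, where $B=\max_i\max(\|\phi_i(\bar{\mathbf f})\|_k,\|\phi_i(\mathbf f^\circ)\|_k)$. Then $C_0=B(\mathcal L(\mathbf f^\circ,\mathbf b^\circ)-\bar v)/\gamma$.*

*(iv) Size in fixed dimension: let $K$ be compact and let $\Phi_D:\mathcal X\to\mathcal F_k$ be of class $C^2$. For every $\varepsilon\in(0,1]$ there is a tightening of the form (2) with gap $\varepsilon$ and $M\le C(k,D,K)\,\varepsilon^{-d/2}$ points of $K$.*

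*(v) Size in high dimension: let $k$ be as in (4), let $K$ be a box, and let $\varepsilon\in(0,1]$. Choose $a_\varepsilon\ge0$ such that*

$$\int_{a>a_\varepsilon}a^{2i}\,\mathrm d\nu\le(\varepsilon/10)^2\int a^{2i}\,\mathrm d\nu\qquad(0\le i\le s).$$

*Put $R^2=1+(c_*a_\varepsilon\operatorname{diam}K)^2$, and let $n$ be the least positive integer with $(2eR^2/n)^{n/2}\le\varepsilon/10$. Then there is a tightening of $(D,K)$ with gap $\kappa\varepsilon$ and size*

$$M\le d^{\,n}\log(d+1)\,\exp\!\big(CR^8\varepsilon^{-2}\log(2R/\varepsilon)\big),\tag{8}$$

*where $C$ is an absolute constant. Its sets lie in the span of at most $(12Rd/\varepsilon)^n$ functions $D_xk^\flat(x,\cdot)$ with $x\in K$, where $k^\flat$ is the integral (4) restricted to $a\le a_\varepsilon$.*

**Proof** (idea): For (v), we expand $D\phi$ into interactions between coordinates and drop those of order above $n$. We draw random blocks of coordinates and share each interaction equally among the blocks that contain it. Each block is then minimized separately on a grid, which can only underestimate the minimum. The main step is to show that blocks of size $O(R^8\varepsilon^{-2})$ lose only $O(\varepsilon)$, although different blocks may choose inconsistent points. Sections A and B give the details.

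For the lower bounds, take

$$k(x,y)=e^{-\|x-y\|_2^2/2},\qquad D=\mathrm{Id},\qquad K_\rho=\big[-\rho/\sqrt d,\ \rho/\sqrt d\big]^d.\tag{9}$$

The cube $K_\rho$ has diameter $2\rho$, and (v) applies with $\kappa=1$ and $R^2=1+4\rho^2$.

**Theorem 2** (Lower bounds). *In the setting (9), the following hold.*

*(i) Coverings: let $\Lambda(\phi)=\min_{m\in[M]}(\langle\phi,\psi_m\rangle_k-\eta_m\|\phi\|_k)$, with arbitrary $\psi_m\in\mathcal F_k$ and $\eta_m\ge0$. If (6) holds on $K_\rho$ with $\varepsilon\le1/12$, then $M\ge(\rho^2/(103\varepsilon))^{d/2}$.*

*(ii) Exponent of $d$: let $\vartheta=(1-e^{-2\rho^2/d})/2$. For every $n\ge1$, a tightening (5) with gap $\varepsilon$ on any compact $K\supseteq K_\rho$ satisfies*

$$M\ge\dim\operatorname{span}\bigcup_l\Psi_l\ge\big(\mathbb P(\mathrm{Bin}(d,\vartheta)\ge n)-\varepsilon^2\big)\,(d/\rho^2)^n .$$

*(iii) Dependence on $\varepsilon$: if $d\ge2$ and $\varepsilon\le\rho^2e^{-\rho^2/2}/8$, a tightening (5) with gap $\varepsilon$ on $K_\rho$ has $M\ge\exp(c_\rho\min(d,\varepsilon^{-2}))$, where $c_\rho>0$ depends only on $\rho$.*

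**Corollary.** *Let $M^*(d,\rho,\varepsilon)$ be the least size of a tightening (5) with gap $\varepsilon$ in the setting (9).*

*(a) For fixed $\rho$, all small enough $\varepsilon$ and all $d\ge2$, with positive constants depending only on $\rho$,*

$$c\le\frac{\log M^*}{\min(d,\varepsilon^{-2})+\log d}\le C\log(1/\varepsilon).$$

*(b) For fixed $\rho$, the lower and upper limits of $\log M^*/\log d$ as $d\to\infty$ are both $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$.*

*(c) For fixed $\varepsilon\in(0,1)$, the sequence $M^*(d,\rho_d,\varepsilon)$ is bounded by a polynomial in $d$ if and only if $(\rho_d)$ is bounded.*

**Remarks:**

The **parameter** $R$ compares the diameter of the box with the bandwidth. The cutoff $a_\varepsilon$ depends only on $\nu$, $s$ and $\varepsilon$. Hence (8) is polynomial in $d$ whenever $k_0$, $\nu$, $s$ and $\varepsilon$ are fixed and $\operatorname{diam}K$ is bounded. After rescaling, this covers data spread over $[0,1]^d$ with a bandwidth of the order of their pairwise distances. By part (c) of the corollary, some condition of this kind is necessary.

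The **representer theorem** makes $(\mathcal P_\Lambda)$ finite-dimensional. If $\nu$ has bounded support, as for the Gaussian kernel, we can take $k^\flat=k$. The atoms are then those of the covering method, placed on a sparse grid of $K$.

The **bounds** in (iii) and (iv) together give $\|f_{\Lambda,q}-\bar f_q\|_k=O(M^{-1/d})$, against $O(M^{-1/(2d)})$ for a $\delta$-net. Replacing $\bar v$ in (7) by the value of any discretized relaxation gives a computable bound. The second case of (iii) covers problems without a free bias, such as monotone regression.

In **joint quantile regression** the point $(\mathbf 0,\mathbf 0)$ is feasible, so $\lambda_f\sum_q\|\bar f_q\|_k^2+\lambda_{\mathbf b}\|\bar{\mathbf b}\|_2^2\le\mathcal L(\mathbf 0,\mathbf 0)$. The constants in (iii) are therefore bounded independently of $d$. For bounded $R$, an SOC program of size polynomial in $(N,d)$ reaches any fixed RKHS accuracy, with quantiles that cross nowhere in the box.

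The **construction** in (v) is random and does not use the objective. The right inequality in (6), which is the hard guarantee, holds for every draw that passes a finite combinatorial check. With probability at least $1/2$, a draw passes the check and also satisfies the left inequality.

## 4 Broader impact

The exponential cost of hard shape constraints comes from the use of coverings, and it can be removed for the most common kernels. This is a complexity result. The constants in (8) are far too large for direct use, and we report no experiments. Part (v) treats boxes and scalar inequalities. It does not treat general compact sets, or matrix inequalities of growing size such as convexity in all $d$ variables. The lower bounds concern the forms stated in Theorem 2, and not every conceivable algorithm.

# Supplement

Section A proves Theorem 1, using a subsampling lemma proved in Section B. Section C proves Theorem 2 and the corollary.

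Throughout, $\sigma$ denotes independent uniform signs. We use the following inequality twice. Let $Y_l$ be finitely many independent random real functions on a countable set. Suppose that $|Y_l(u)-Y_l(u')|\le\|v_l(u)-v_l(u')\|_2$ for random vector-valued functions $v_l$. Symmetrization followed by the vector-contraction inequality of Maurer (2016) gives

$$\mathbb E\sup_u\sum_l\big(Y_l(u)-\mathbb EY_l(u)\big)\le2\sqrt2\;\mathbb E\sup_u\sum_{l,i}\sigma_{l,i}\,v_{l,i}(u).\tag{10}$$

## A Proof

The arguments for (i)–(iii) follow Aubin-Frankowski and Szabó (2020), with a standard interior-point argument for the second case of (iii).

**(i) Tightening.** This is the right inequality in (6).

**(ii) Representer theorem.** Let $V$ be the stated span, and project each $f_{\Lambda,q}$ orthogonally onto $V$. Since $f_{0,i}\in V$, each $\phi_i$ is replaced by its projection. The products $\langle\phi_i,\psi\rangle_k$ are unchanged and $\|\phi_i\|_k$ does not increase, so feasibility is preserved. The loss is unchanged, and the regularizer strictly decreases unless every $f_{\Lambda,q}$ was already in $V$.

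**(iii) Performance guarantee.** Each $\Lambda_i$ is concave and continuous, so the feasible set of $(\mathcal P_\Lambda)$ is closed and convex. If it is non-empty, strong convexity gives a unique minimizer. By (i), the segment from $(\bar{\mathbf f},\bar{\mathbf b})$ to this minimizer is feasible for $(\mathcal P)$. Writing $E$ for the left side of (7), we get

$$\bar v\le(1-t)\bar v+tv_\Lambda-\tfrac12t(1-t)E\qquad(0<t<1).$$

Subtracting $\bar v$, dividing by $t$ and letting $t\to0$ proves (7).

In the first case, put $\tilde b_i=\varepsilon\|\phi_i(\bar{\mathbf f})\|_k$. Adding $\mathbf U^+\tilde{\mathbf b}$ to $\bar{\mathbf b}$ lowers $\beta_i$ by $\tilde b_i$. By (6), the point $(\bar{\mathbf f},\bar{\mathbf b}+\mathbf U^+\tilde{\mathbf b})$ is feasible for $(\mathcal P_\Lambda)$. Since $\|\mathbf U^+\tilde{\mathbf b}\|_2\le c_f\varepsilon$, its value is at most $\bar v+L_bc_f\varepsilon$.

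In the second case, put $t=\varepsilon B/\gamma$. The point $(1-t)(\bar{\mathbf f},\bar{\mathbf b})+t(\mathbf f^\circ,\mathbf b^\circ)$ has margin $t\gamma=\varepsilon B$ and satisfies $\|\phi_i\|_k\le B$. It is feasible by (6), and convexity bounds its value by $\bar v+C_0\varepsilon$.

**(iv) Size in fixed dimension.** We project onto $K$ a net of a neighbourhood of $K$. This device comes from the approximation of convex bodies by polytopes (Dudley, 1974; Bronshtein and Ivanov, 1975). Second-order discretization errors for grids adapted to a regular boundary appear in Still (2001).

There are $A_1,A_2>0$ such that every $g=D\phi$ with $\|\phi\|_k\le1$ satisfies, for all $x,y\in K$,

$$\|\nabla g(x)\|_2\le A_1,\qquad g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\tfrac{A_2}2\|y-x\|_2^2 .$$

For close points, the second bound is Taylor's formula on a compact neighbourhood of $K$. For the other points it follows from the boundedness of $g$ and $\nabla g$ on $K$.

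Let $Z$ be a $\delta$-net of the set of points within distance $A_1/(2A_2)$ of $K$. For each $z\in Z$, choose a nearest point of $K$. These points are the $x_m$.

Fix $g$ and $x\in K$. Take $z\in Z$ within $\delta$ of $x-\nabla g(x)/(2A_2)$. Let $x_m$ be its chosen nearest point, and put $h=x_m-x$. From $\|x_m-z\|_2\le\|x-z\|_2$ we get $\|h\|_2^2+2\langle h,x-z\rangle\le0$. Hence $\langle\nabla g(x),h\rangle\le A_2(2\delta\|h\|_2-\|h\|_2^2)$, and

$$g(x_m)-g(x)\le2A_2\delta\|h\|_2-\tfrac{A_2}2\|h\|_2^2\le2A_2\delta^2 .$$

So (2) with $\eta=2A_2\delta^2$ is a tightening with gap $\eta$. Take $\eta=\varepsilon$ and a net of cardinality $O(\delta^{-d})$.

**(v) Size in high dimension.** Put $\delta=\varepsilon/10$. Let $\lambda_j$ be the side lengths of $K$, and set

$$r_j^2=(c_*a_\varepsilon\lambda_j)^2+1/d,\qquad\text{so that}\qquad\sum_jr_j^2=R^2\ge1.$$

We parametrize $K$ coordinatewise and affinely by $[0,1]^d$. The operator $D$ always acts in the original variables.

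Call a function on $[0,1]^d$ *elementary* if it has the form

$$g(x)=\Big\langle F,\bigotimes_{j}\varphi_j(x_j)\Big\rangle,\qquad\|F\|\le1,$$

where $\varphi_j$ is an $r_j$-Lipschitz map from $[0,1]$ to the unit sphere of a real Hilbert space. Let $\mathcal G$ be the closed convex hull of the elementary functions under pointwise convergence. It is symmetric. A seminorm that depends on finitely many values of $g$ has the same supremum over $\mathcal G$ as over the elementary functions.

*Step 1: reduction to $\mathcal G$.* In the RKHS $H_0$ of $k_0$, the curve $\varphi(t)=k_0(\cdot-t)$ is of class $C^{s+1}$, with $\|\varphi^{(i)}(t)\|=c_i>0$ for $i\le s+1$. The map $x\mapsto(a\mapsto\bigotimes_j\varphi(ax_j))$ is a feature map of $k$ with values in $L^2(\nu;H_0^{\otimes d})$. So there is a linear isometry $\phi\mapsto F_\phi$ from $\mathcal F_k$ into this space such that

$$\phi(x)=\int\Big\langle F_\phi(a),\bigotimes_j\varphi(ax_j)\Big\rangle\,\mathrm d\nu(a).$$

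The moment assumption allows differentiation under the integral:

$$D\phi(x)=\sum_\alpha\gamma_\alpha\int a^{|\alpha|}\Big\langle F_\phi(a),\bigotimes_j\varphi^{(\alpha_j)}(ax_j)\Big\rangle\,\mathrm d\nu(a).$$

Define $\kappa g^\phi(x)$ to be the same expression restricted to $a\le a_\varepsilon$. It is a bounded linear functional of $\phi$. Evaluating it at $\phi=k(y,\cdot)$ shows that it is represented by $D_xk^\flat(x,\cdot)\in\mathcal F_k$.

We have $\kappa=\sum_\alpha|\gamma_\alpha|\,\|a^{|\alpha|}\|_{L^2(\nu)}\prod_jc_{\alpha_j}$. For $a\le a_\varepsilon$, the unit vector $\varphi^{(\alpha_j)}(ax_j)/c_{\alpha_j}$ is $r_j$-Lipschitz in the rescaled coordinate. By the Cauchy–Schwarz inequality in $L^2(\nu)$, the function $g^\phi$ is thus a mixture of elementary functions with total weight at most $\|\phi\|_k$. The same inequality bounds the integral over $a>a_\varepsilon$. For $\|\phi\|_k\le1$ we obtain

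$$g^\phi\in\mathcal G,\qquad\sup_K|D\phi/\kappa-g^\phi|\le\delta.\tag{11}$$

*Step 2: discretization and truncation.* Let $m=\lceil R/\delta\rceil$ and $A=\{0,1/m,\dots,1\}^d$. Given $x\in[0,1]^d$, take a nearest point $y\in A$. For an elementary function, $h_j=\|\varphi_j(x_j)-\varphi_j(y_j)\|\le r_j/m\le1$, so

$$\Big\|\bigotimes_j\varphi_j(x_j)-\bigotimes_j\varphi_j(y_j)\Big\|^2=2-2\prod_j(1-h_j^2/2)\le\sum_jh_j^2\le\delta^2 .$$

Therefore

$$\min_Ag\le\min_{[0,1]^d}g+\delta\qquad(g\in\mathcal G).\tag{12}$$

We now use the anchored decomposition (see Kuo et al., 2010). Let $y^U$ be $y$ with its coordinates outside $U$ set to $0$, and put

$$g_T(y)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}g(y^U).$$

Then $g=\sum_{T\subseteq[d]}g_T$, and $g_T$ depends only on the coordinates in $T$. Write $\|\cdot\|_\infty$ for the maximum norm on $A$. We claim that for $g\in\mathcal G$ and $z\ge1$,

$$\|g_T\|_\infty\le r_T,\qquad\sum_Tz^{|T|}\|g_T\|_\infty\le e^{R^2z^2}.\tag{13}$$

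It suffices to treat an elementary $g$. Put $e_j=\varphi_j(0)$, and let $\Pi_j$ be the orthogonal projection onto $\mathbb Re_j$. Since $\varphi_j$ has unit norm,

$$\varphi_j(x)-e_j=-\omega_j(x)e_j+v_j(x),\qquad v_j\perp e_j,\qquad\|v_j\|^2=2\omega_j-\omega_j^2,\tag{14}$$

where $\omega_j(x)=\frac12\|\varphi_j(x)-e_j\|^2\le r_j^2/2$. Now

$$g_T(y)=\Big\langle F,\bigotimes_{j\in T}(\varphi_j(y_j)-e_j)\otimes\bigotimes_{j\notin T}e_j\Big\rangle,$$

which gives the first bound. Let $F_U$ be the image of $F$ under $\bigotimes_{j\in U}\Pi_j^\perp\otimes\bigotimes_{j\notin U}\Pi_j$, so that $\sum_U\|F_U\|^2\le1$. Expanding with (14) gives $\|g_T\|_\infty\le\sum_{U\subseteq T}\|F_U\|\,r_U\prod_{j\in T\setminus U}(r_j^2/2)$. Hence

$$\sum_Tz^{|T|}\|g_T\|_\infty\le e^{zR^2/2}\sum_U\|F_U\|z^{|U|}r_U\le e^{zR^2/2}\prod_j(1+z^2r_j^2)^{1/2}\le e^{R^2z^2},$$

which proves (13).

The definition of $n$ forces $n>2R^2$. Taking $z=1$ and then $z^2=n/(2R^2)$ yields

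$$\sum_T\|g_T\|_\infty\le e^{R^2},\qquad\sum_{|T|>n}\|g_T\|_\infty\le(2eR^2/n)^{n/2}\le\delta.\tag{15}$$

*Step 3: the construction.* Set

$$\tau=\Big(\frac{\delta}{170R^3}\Big)^2,\qquad p_j=\frac{r_j^2}{r_j^2+\tau},\qquad t=n+\Big\lceil2\Big(\frac{R^2}\tau+R^2+\log\frac1\delta\Big)\Big\rceil,$$

$$L_0=\Big\lceil128\,e^{2R^2}\delta^{-2}(2m+2)^t(d+1)^n\log\big(8(d+1)^n\big)\Big\rceil .$$

Let $S\subseteq[d]$ contain each $j$ independently with probability $p_j$. Draw $L_0$ independent copies $S_l$ of $S$, and retain those with $|S_l|\le t$. For $|T|\le n$, let $N_T$ be the number of retained blocks that contain $T$. The draw *passes the check* if all these numbers are positive. In that case, define

$$\Lambda_0(\phi)=\sum_{l\text{ retained}}\ \min_{y\in A}\sum_{T\subseteq S_l,\ |T|\le n}\frac{g^\phi_T(y)}{N_T},\qquad\Lambda(\phi)=\kappa\Lambda_0(\phi)-3\kappa\delta\|\phi\|_k .$$

Each inner sum is a bounded linear functional of $\phi$ that depends only on the coordinates of $y$ in $S_l$. So $\Lambda$ has the form (5), with $M\le L_0(m+1)^t$. Since $n=O(R^2+\log(1/\delta))$ and $t=O(R^8\varepsilon^{-2})$, this gives (8). Only points of $A$ with at most $n$ non-zero coordinates are used. Their number is at most $(1+dm)^n\le(12Rd/\varepsilon)^n$.

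By homogeneity, it remains to prove (6) for $\|\phi\|_k=1$.

*Step 4: the hard guarantee.* Use the same $y\in A$ in all the minima. Each $g_T^\phi(y)$ with $|T|\le n$ then appears $N_T$ times, so by (15)

$$\Lambda_0(\phi)\le\sum_{|T|\le n}g_T^\phi(y)\le g^\phi(y)+\delta .$$

With (12) and (11), this gives $\Lambda_0(\phi)\le\min_KD\phi/\kappa+3\delta$. The right inequality in (6) therefore holds for every draw that passes the check.

*Step 5: the gap.* For $B\subseteq[d]$ and $y\in A$, define $z_{B,y}\in\mathcal F_k$ by

$$\langle\phi,z_{B,y}\rangle_k=\mathbf 1_{\{|B|\le t\}}\sum_{T\subseteq B,\ |T|\le n}\frac{g_T^\phi(y)}{p_T},$$

and put $\hat\Lambda(\phi)=L_0^{-1}\sum_{l\le L_0}\min_y\langle\phi,z_{S_l,y}\rangle_k$. We compare $\Lambda_0$ with $\hat\Lambda$, then $\hat\Lambda$ with its mean, and finally this mean with $\min_Ag^\phi$.

Let $\delta'=\delta e^{-R^2}$. Since $\sum_jp_j\le R^2/\tau$, Markov's inequality gives, for $|T|\le n$,

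$$\mathbb P(|S|>t\mid T\subseteq S)\le2^{-(t-n)}\,\mathbb E2^{|S|}\le e^{-(t-n)/2+R^2/\tau}\le\delta'.\tag{16}$$

Thus $N_T$ is binomial, with mean between $(1-\delta')L_0p_T$ and $L_0p_T$. Also $p_T\ge(d+1)^{-n}$, because $r_j^2\ge1/d$ and $\tau\le1$. By Chernoff's bound,

$$\mathbb P\big(|N_T-\mathbb EN_T|>\delta'\,\mathbb EN_T\big)\le2e^{-\delta'^2\mathbb EN_T/3}\le\frac1{4(d+1)^n}.$$

There are at most $(d+1)^n$ sets $T$ with $|T|\le n$. So with probability at least $3/4$, all of them satisfy $|1-N_T/(L_0p_T)|\le2\delta'$. On this event the draw passes the check, and by (15), for all $\|\phi\|_k\le1$,

$$|\Lambda_0(\phi)-\hat\Lambda(\phi)|\le\sum_{|T|\le n}\Big|1-\frac{N_T}{L_0p_T}\Big|\,\|g^\phi_T\|_\infty\le2\delta.\tag{17}$$

Next, (13) and the Cauchy–Schwarz inequality give $\|z_{S,y}\|_k^2\le2^t\sum_{T\subseteq S,\,|T|\le n}r_T^2/p_T^2$. Let $y$ range over the points of $A$ that vanish outside $S$. Since $z_{S,y}=0$ when $|S|>t$,

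$$\mathbb E\sum_y\|z_{S,y}\|_k^2\le(2m+2)^t\sum_{|T|\le n}\frac{r_T^2}{p_T}\le(2m+2)^t(d+1)^ne^{R^2}.$$

A minimum of coordinates is 1-Lipschitz for the Euclidean norm. Apply (10) to $Y_l(\phi)=-\min_y\langle\phi,z_{S_l,y}\rangle_k$ on a countable dense subset of the unit ball:

$$\mathbb E\sup_{\|\phi\|_k\le1}\big(\mathbb E\hat\Lambda(\phi)-\hat\Lambda(\phi)\big)\le\frac{2\sqrt2}{L_0}\,\mathbb E\Big\|\sum_{l,y}\sigma_{l,y}z_{S_l,y}\Big\|_k\le\Big(\frac8{L_0}\,\mathbb E\sum_y\|z_{S,y}\|_k^2\Big)^{1/2}\le\frac\delta4 .$$

The supremum is non-negative, as $\phi=0$ shows. So with probability at least $3/4$,

$$\hat\Lambda(\phi)\ge\mathbb E\hat\Lambda(\phi)-\delta\qquad\text{for all }\|\phi\|_k\le1.\tag{18}$$

Finally, we remove the restrictions $|T|\le n$ and $|S|\le t$ from $\mathbb E\hat\Lambda(\phi)$. By (15) and (16), this changes it by at most

$$\sum_{|T|>n}\|g_T^\phi\|_\infty+\sum_{|T|\le n}\mathbb P(|S|>t\mid T\subseteq S)\,\|g_T^\phi\|_\infty\le2\delta .$$

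The lemma of Section B, applied to $-g^\phi$, then gives

$$\mathbb E\hat\Lambda(\phi)\ge\mathbb E\min_{y\in A}\sum_{T\subseteq S}\frac{g^\phi_T(y)}{p_T}-2\delta\ge\min_Ag^\phi-3\delta.\tag{19}$$

With probability at least $1/2$, both (17) and (18) hold. Together with (19) and (11), they give $\Lambda_0(\phi)\ge\min_KD\phi/\kappa-7\delta$ for all unit vectors $\phi$. Hence $\Lambda(\phi)\ge\min_KD\phi-10\kappa\delta$, which is the left inequality in (6) with gap $\kappa\varepsilon$. ∎

## B Subsampling the coordinates

We keep the notation $\mathcal G$, $A$, $g_T$ and $R^2=\sum_jr_j^2\ge1$. The next lemma is of the same kind as the subsampling theorems cited in the introduction, and its rate is the one that Bei and Wu (2026) obtain for fixed arity and alphabet. We need a version with interactions of every order, unequal sampling probabilities and constants independent of the grid, so we prove it in full.

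**Lemma.** *Let $g\in\mathcal G$ and $0<\tau\le1/(6R^2)$. Let $S$ contain each $j$ independently with probability $p_j=r_j^2/(r_j^2+\tau)$. Then*

$$\mathbb E\max_{y\in A}\sum_{T\subseteq S}\frac{g_T(y)}{p_T}\le\max_Ag+170R^3\sqrt\tau .$$

**Proof.** Let $w\in\mathbb R^d$, $y\in A$, $T\subseteq[d]$ and $\mathbf i\in[m]^T$. Define $X_{T,\mathbf i}(w,y)$ by applying to $g$, in coordinate $j$, the functional

$$h\mapsto\sqrt m\,\Big(h\big(\tfrac{i_j}m\big)-h\big(\tfrac{i_j-1}m\big)\Big)\quad\text{if }j\in T,\qquad h\mapsto h(0)+w_j\big(h(y_j)-h(0)\big)\quad\text{if }j\notin T.$$

The vector $X_T=(X_{T,\mathbf i})_{\mathbf i}$ does not depend on $(w_j,y_j)$ for $j\in T$, and it is affine in each other $w_j$. Put

$$G(w,y)=X_\emptyset(w,y)=\sum_Tw_Tg_T(y),\qquad H_j(w,y)=\max_{y_j}\partial_{w_j}G(w,y).$$

For $j\notin T$, telescoping gives $\partial_{w_j}X_{T,\mathbf i}=m^{-1/2}\sum_{i\le my_j}X_{T\cup\{j\},(\mathbf i,i)}$. By the Cauchy–Schwarz inequality,

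$$\|\partial_{w_j}X_T\|_2\le\|X_{T\cup\{j\}}\|_2,\qquad H_j\text{ is a 1-Lipschitz function of }X_{\{j\}}.\tag{20}$$

From now on, $q_j=1/p_j=1+\tau/r_j^2$, $\xi_j=\mathbf 1_{\{j\in S\}}$ and $w_j=q_j\xi_j$. The quantity to bound is $V(\tau)=\mathbb E\max_yG(w,y)$, and $V(0)=\max_Ag$.

*Step 1: differentiating in $\tau$.* The function $V$ is the maximum of the finitely many smooth functions $V_Y(\tau)=\mathbb E\,G(w,Y(\xi))$, indexed by the maps $Y:\{0,1\}^d\to A$. So $V$ is Lipschitz on bounded intervals, and for almost every $\tau$ we have $V'(\tau)=V_Y'(\tau)$, where $Y(\xi)$ maximizes $G(w,\cdot)$ for each $\xi$.

Write $\mathbb E_j^b$ for the expectation given $\xi_j=b$, with all functions evaluated at $(w,Y(\xi))$. Since $\mathrm dq_j/\mathrm d\tau=r_j^{-2}$ and $\mathrm dp_j/\mathrm d\tau=-p_j^2r_j^{-2}$,

$$V'(\tau)=\sum_j\frac{p_j}{r_j^2}\Big(\mathbb E_j^1\partial_{w_j}G-p_j\big(\mathbb E_j^1G-\mathbb E_j^0G\big)\Big).$$

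When $\xi_j=0$, the function $G$ does not depend on $y_j$. On switching $\xi_j$ to $1$, we may keep the other coordinates of the maximizer and choose $y_j$ optimally. This shows that $\mathbb E_j^1G-\mathbb E_j^0G\ge q_j\mathbb E_j^0H_j$. We also have $\partial_{w_j}G\le H_j$ and $\tau p_j/r_j^2=1-p_j$. Therefore

$$\tau V'(\tau)\le\sum_j(1-p_j)\big(\mathbb E_j^1H_j-\mathbb E_j^0H_j\big)=\mathbb E\sum_j(w_j-1)H_j(w,Y(\xi))\le\mathbb E\max_y\sum_j(w_j-1)H_j(w,y).\tag{21}$$

*Step 2: decoupling.* Put $\tilde q_j=1+2\tau/r_j^2$. Extend $w$ to independent triples

$$(w_j,\tilde w_j,\zeta_j)=\begin{cases}(0,\,0,\,-1)&\text{with probability }1-1/q_j,\\(q_j,\,0,\,\tilde q_j)&\text{with probability }1/q_j-1/\tilde q_j,\\(q_j,\,\tilde q_j,\,0)&\text{with probability }1/\tilde q_j.\end{cases}$$

Using $\tilde q_j=2q_j-1$, one checks that

$$\mathbb E[\tilde w_j|w_j]=w_j,\qquad\mathbb E[\zeta_j|w_j]=w_j-1,\qquad\mathbb E[\zeta_j|\tilde w_j]=0,$$

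$$\mathbb E\zeta_j^2=2\tau/r_j^2,\qquad\mathbb E(\tilde w_j-w_j)^2=\tau/r_j^2 .$$

Since $H_j$ does not depend on the $j$-th weight, for every $y$ we have

$$(w_j-1)H_j(w,y)=\mathbb E\big[\zeta_jH_j(\tilde w,y)\,\big|\,w\big]+(w_j-1)\,\mathbb E\big[H_j(w,y)-H_j(\tilde w,y)\,\big|\,w\big].\tag{22}$$

We bound the contributions of the two terms to (21) by the seminorms

$$\mathcal N_1(g)=\mathbb E\max_y\Big|\sum_{j,i}\sigma_{j,i}\,\zeta_jX_{\{j\},i}(\tilde w,y)\Big|,\qquad\mathcal N_2(g)=\Big(\sum_{|T|=2}r_T^{-2}\,\mathbb E\max_y\|X_T(\tilde w,y)\|_2^2\Big)^{1/2}.$$

By Jensen's inequality, the first term contributes at most $\mathbb E\max_y\sum_j\zeta_jH_j(\tilde w,y)$. Given $\tilde w$, the $\zeta_j$ are independent and centred. So (10) and (20) bound this contribution by $2\sqrt2\,\mathcal N_1(g)$.

For the second term, note that the conditional mean of $X_{\{j\}}(\tilde w,y)$ given $w$ is $X_{\{j\}}(w,y)$. By (20) and the Efron–Stein inequality applied conditionally on $w$,

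$$\big|\mathbb E[H_j(w,y)-H_j(\tilde w,y)\,|\,w]\big|^2\le Z_j^2:=\sum_{l\ne j}\mathbb E\Big[(\tilde w_l-w_l)^2\max_{y'}\|X_{\{j,l\}}(\tilde w,y')\|_2^2\,\Big|\,w\Big].$$

The variable $Z_j\ge0$ is independent of $w_j$, and $\mathbb E|w_j-1|\le2$. Moreover, $X_{\{j,l\}}(\tilde w,\cdot)$ is independent of $(w_l,\tilde w_l)$. So the second term contributes at most

$$2\sum_j\mathbb EZ_j\le2R\Big(\sum_jr_j^{-2}\,\mathbb EZ_j^2\Big)^{1/2}=2R\sqrt{2\tau}\,\mathcal N_2(g).$$

We have proved that, for almost every $\tau$,

$$\tau V'(\tau)\le2\sqrt2\,\big(\mathcal N_1(g)+R\sqrt\tau\,\mathcal N_2(g)\big).\tag{23}$$

*Step 3: bounding the seminorms.* It suffices to treat an elementary $g$, for which we use the notation (14). Put $\theta=R^{-2}$, so that $\tau\le\theta/6$ and $\theta\le1$. Define random self-adjoint operators, which do not depend on $y$, by

$$B_j=\Pi_j\quad\text{if }\tilde w_j=0,\qquad B_j=\big(1+\tfrac32\theta\tilde q_jr_j^2\big)^{1/2}\Big(\Pi_j+\sqrt{\tfrac{\tilde q_j}{1+\theta}}\;\Pi_j^\perp\Big)\quad\text{if }\tilde w_j=\tilde q_j .$$

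We claim that

$$e_j+\tilde w_j\big(\varphi_j(y_j)-e_j\big)=B_ju_j(y_j)\qquad\text{with }\|u_j(y_j)\|\le1.\tag{24}$$

If $\tilde w_j=0$, take $u_j=e_j$. Otherwise $B_j$ is invertible, and (14) gives

$$\big(1+\tfrac32\theta\tilde q_jr_j^2\big)\|u_j\|^2=(1-\tilde q_j\omega_j)^2+(1+\theta)\tilde q_j(2\omega_j-\omega_j^2)\le1+2\theta\tilde q_j\omega_j+\tilde q_j(\tilde q_j-1)\omega_j^2 .$$

The right side is at most $1+\tilde q_jr_j^2(\theta+\tau/2)$, which proves (24).

Since $\tau\le1/6$, we have $(1+3\theta\tau)/(1+\theta)\le1-\theta/4$. Hence

$$\mathbb EB_j^2=\big(1+\tfrac32\theta r_j^2\big)\Pi_j+\frac{1+\frac32\theta r_j^2+3\theta\tau}{1+\theta}\,\Pi_j^\perp\preceq e^{3\theta r_j^2/2}\,C_j,\qquad C_j:=\Pi_j+\big(1-\tfrac\theta4\big)\Pi_j^\perp.\tag{25}$$

Let $\Delta_{j,i}=\sqrt m\,\big(\varphi_j(\frac im)-\varphi_j(\frac{i-1}m)\big)$. Then $\sum_i\|\Delta_{j,i}\|^2\le r_j^2$. The function $\omega_j$ is $r_j^2$-Lipschitz, so also $\sum_i\|\Pi_j\Delta_{j,i}\|^2\le r_j^4$. Splitting each $\Delta_{j,i}$ into its two components gives

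$$\sum_i\Delta_{j,i}\Delta_{j,i}^*\preceq2r_j^2E_j,\qquad E_j:=r_j^2\Pi_j+\Pi_j^\perp.\tag{26}$$

Define the partial contractions $F_{T,\mathbf i}=\big(\bigotimes_{j\in T}\Delta_{j,i_j}^*\otimes\bigotimes_{j\notin T}B_j\big)F$. They depend only on $(\tilde w_j)_{j\notin T}$, and by (24),

$$X_{T,\mathbf i}(\tilde w,y)=\Big\langle F_{T,\mathbf i},\bigotimes_{j\notin T}u_j(y_j)\Big\rangle.\tag{27}$$

By independence, (25), (26) and $\theta\sum_jr_j^2=1$,

$$\sum_T\Big(\frac\theta8\Big)^{|T|}r_T^{-2}\sum_{\mathbf i}\mathbb E\|F_{T,\mathbf i}\|^2\le e^{3/2}\Big\langle F,\bigotimes_j\big(C_j+\tfrac\theta4E_j\big)F\Big\rangle\le e^{7/4}<6.\tag{28}$$

The second inequality holds because $C_j+\frac\theta4E_j=(1+\theta r_j^2/4)\Pi_j+\Pi_j^\perp$.

From (27) and the terms $|T|=2$ of (28), we get $\mathcal N_2(g)^2\le6(8R^2)^2=384R^4$.

For $\mathcal N_1$, note that $\zeta_j\ne0$ forces $\tilde w_j=0$, and hence $u_j=e_j$. With $U(y)=\bigotimes_{l\in[d]}u_l(y_l)$, this gives

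$$\zeta_jX_{\{j\},i}(\tilde w,y)=\big\langle\zeta_j\,e_j\otimes F_{\{j\},i},\,U(y)\big\rangle,$$

where $e_j$ is inserted in position $j$. The vector $U(y)$ is common to all $j$ and has norm at most $1$. Since $\zeta_j$ is independent of $F_{\{j\},i}$, the terms $|T|=1$ of (28) give

$$\mathcal N_1(g)^2\le\mathbb E\Big\|\sum_{j,i}\sigma_{j,i}\zeta_j\,e_j\otimes F_{\{j\},i}\Big\|^2=\sum_j\frac{2\tau}{r_j^2}\sum_i\mathbb E\|F_{\{j\},i}\|^2\le96R^2\tau .$$

Inserting both bounds in (23) gives $V'(\tau)\le84R^3/\sqrt\tau$ for almost every $\tau\le1/(6R^2)$. Integrating from $0$ proves the lemma. ∎

## C Lower bounds

In this section $\Phi(x)=k(x,\cdot)$, a unit vector. An orthonormal sequence in $\mathcal F_k$ tends weakly to $0$, and hence uniformly to $0$ on compact sets. Inserting such a sequence in the left inequality of (6) shows that the buffers satisfy $\eta\le\varepsilon$, or $\eta_m\le\varepsilon$ in part (i).

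**(i) Coverings.** Apply the left inequality of (6) to a unit vector $\phi$ with $\langle\phi,\psi_m\rangle_k=-\|\psi_m\|_k$. This gives $\|\psi_m\|_k\le1+\varepsilon-\eta_m$ for every $m$.

For $x\in K_\rho$, the right inequality applied to $\phi=-\Phi(x)$ gives an index $m$ with $\langle\Phi(x),\psi_m\rangle_k\ge1-\eta_m$. For this index,

$$\|\Phi(x)-\psi_m\|_k^2\le1-2(1-\eta_m)+(1+\varepsilon-\eta_m)^2=2\varepsilon+(\varepsilon-\eta_m)^2\le3\varepsilon .$$

Two points $x,y$ with the same index satisfy $2-2k(x,y)\le12\varepsilon$. Then $k(x,y)\ge1-6\varepsilon\ge e^{-12\varepsilon}$, so $\|x-y\|_2^2\le24\varepsilon$. Thus $M$ balls of radius $\sqrt{24\varepsilon}$ cover $K_\rho$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $K_\rho$ has volume $(4\rho^2/d)^{d/2}$. Hence $M\ge(\rho^2/(12\pi e\varepsilon))^{d/2}$, and $12\pi e<103$.

**(ii) Exponent of $d$.** This is the usual eigenvalue bound for Kolmogorov widths. Let $V$ be the span of the sets $\Psi_l$, with orthogonal projection $\Pi_V$. A unit vector $\phi\perp V$ satisfies $\min_K\phi\ge\Lambda(\phi)=-\eta\ge-\varepsilon$. So $\operatorname{dist}(\Phi(x),V)\le\varepsilon$ for all $x\in K$.

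Let $x$ be a uniformly random vertex of $K_\rho$, and put $\Sigma=\mathbb E\,\Phi(x)\Phi(x)^*$. The non-zero eigenvalues of $\Sigma$ are those of the normalized Gram matrix of the vertices. This matrix is the $d$-th tensor power of a $2\times2$ matrix with eigenvalues $1-\vartheta$ and $\vartheta$. The eigenvalues are therefore $\vartheta^{|T|}(1-\vartheta)^{d-|T|}$ for $T\subseteq[d]$.

Let $\Sigma_n$ be the spectral part of $\Sigma$ with $|T|\ge n$. Its trace is $\mathbb P(\mathrm{Bin}(d,\vartheta)\ge n)$, and its norm is at most $\vartheta^n\le(\rho^2/d)^n$. The claim follows from

$$\varepsilon^2\ge\operatorname{tr}\big((\mathrm{Id}-\Pi_V)\Sigma\big)\ge\operatorname{tr}\big((\mathrm{Id}-\Pi_V)\Sigma_n\big)\ge\mathbb P(\mathrm{Bin}(d,\vartheta)\ge n)-(\rho^2/d)^n\dim V.$$

**(iii) Dependence on $\varepsilon$.** We compare two averages of the tightening, both of which are additive over the sets $\Psi_l$. In $\mathbb R^{\binom d2}$, let $\Gamma$ be a standard Gaussian vector and let $\Xi=(\sigma_i\sigma_j)_{i<j}$. We first show that every set $Z$ of at most $M$ points satisfies

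$$\mathbb E\max_{z\in Z}\langle\Xi,z\rangle\le C\sqrt{\log M}\;\mathbb E\max_{z\in Z}\langle\Gamma,z\rangle.\tag{29}$$

This is a standard chaining argument. Both sides vanish for a singleton, so assume $M\ge2$. The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) provides sets $Z_i\subseteq Z$ with $|Z_0|=1$, $|Z_i|\le2^{2^i}$ and

$$\max_{z\in Z}\sum_{i\ge0}2^{i/2}\operatorname{dist}(z,Z_i)\le C\,\mathbb E\max_{z\in Z}\langle\Gamma,z\rangle .$$

We may take $Z_i=Z$ whenever $i\ge1$ and $2^i\ge\log_2M$.

Hypercontractivity (Bonami, 1970) gives $\|\langle\Xi,u\rangle\|_{L^p}\le(p-1)\|u\|_2$ for $p\ge2$. Let $W$ be the supremum of $|\langle\Xi,u-u'\rangle|/(2^i\|u-u'\|_2)$ over $i\ge1$ and distinct $u\in Z_i$, $u'\in Z_{i-1}$. Markov's inequality with $p=2^i$ and a union bound give $\mathbb P(W>\lambda)\le\sum_{i\ge1}(4/\lambda)^{2^i}\le32/\lambda^2$ for $\lambda\ge8$. Hence $\mathbb EW\le12$. Telescoping along the nearest points of $z$ in the sets $Z_i$, and using $\mathbb E\Xi=0$, we get

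$$\mathbb E\max_{z\in Z}\langle\Xi,z\rangle\le36\max_{z\in Z}\sum_{i\ge0}2^i\operatorname{dist}(z,Z_i).$$

The non-zero terms have $2^{i/2}\le\sqrt{\log_2M}$, which proves (29).

The functions $\phi_{ij}(x)=x_ix_je^{-\|x\|_2^2/2}$, $i<j$, are orthonormal in $\mathcal F_k$ (Steinwart and Christmann, 2008, Section 4.4). For $u\in\mathbb R^{\binom d2}$, put

$$\phi_u=\sum_{i<j}u_{ij}\phi_{ij},\qquad h(u)=\sum_l\max_{\psi\in\Psi_l}\langle\phi_u,\psi\rangle_k .$$

Applying (6) to $-\phi_u$, and using $0\le\eta\le\varepsilon$, gives $|h(u)-\max_{K_\rho}\phi_u|\le\varepsilon\|u\|_2$. Applying (29) to each term of $h$ gives

$$\mathbb Eh(\Xi)\le C\sqrt{\log M}\;\mathbb Eh(\Gamma).$$

To bound the left side, evaluate $\phi_\Xi$ at the vertex $\rho\sigma/\sqrt d$. Since $\|\Xi\|_2\le d$,

$$h(\Xi)\ge\rho^2e^{-\rho^2/2}\,\frac{d-1}2-\varepsilon d\ge\rho^2e^{-\rho^2/2}\,\frac d8 .$$

For the right side, the polynomial $\sum_{i<j}\Gamma_{ij}x_ix_j$ is multi-affine and vanishes at $0$. Its maximum on $K_\rho$ is thus non-negative, is attained at a vertex, and bounds $\max_{K_\rho}\phi_\Gamma$ from above. The usual bound for the maximum of $2^d$ Gaussian variables gives

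$$\mathbb Eh(\Gamma)\le\frac{\rho^2}d\sqrt{\tbinom d2\,2d\log2}+\varepsilon d\le\rho^2\sqrt d+\varepsilon d .$$

Therefore $C\sqrt{\log M}\ge\rho^2e^{-\rho^2/2}\big/\big(8(\rho^2/\sqrt d+\varepsilon)\big)$, which proves (iii). ∎

**Proof of the corollary.** (a) For $d\ge\varepsilon^{-2}$, the upper bound follows from (8), since $n=O_\rho(\log(1/\varepsilon))$. For $d\le\varepsilon^{-2}$, use (2) on a regular grid with $\lceil2\rho/\varepsilon\rceil+1$ points per side. This grid is an $\varepsilon$-net of $K_\rho$, and $\Phi$ is 1-Lipschitz.

For the lower bound, note that $d\vartheta\ge(1-e^{-2\rho^2})/2$. Theorem 2(ii) with $n=1$ then gives $\log M^*\ge\log d-C_\rho$ for small $\varepsilon$. Combining this with Theorem 2(iii) gives the claim.

(b) As $d\to\infty$, the law $\mathrm{Bin}(d,\vartheta)$ converges to the Poisson law of mean $\rho^2$. By Theorem 2(ii), the lower limit is at least any $n$ with $e^{-\rho^2}\rho^{2n}/n!>\varepsilon^2$. By (8), the upper limit is at most the least $n$ with $(2eR^2/n)^n\le(\varepsilon/10)^2$. By Stirling's formula, both thresholds satisfy $n\log n\sim2\log(1/\varepsilon)$.

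(c) If $(\rho_d)$ is bounded, apply (8). Otherwise, fix $n$ and choose $\rho$ so large that a Poisson variable of mean $\rho^2$ is at least $n$ with probability greater than $\varepsilon^2$. Infinitely many $d$ have $\rho_d\ge\rho$. For all large such $d$, Theorem 2(ii) gives $M^*(d,\rho_d,\varepsilon)\ge c\,d^n$, with $c>0$ independent of $d$. As $n$ is arbitrary, no polynomial bound holds. ∎
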